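# Mentored Decoding with Many Drafts: Optimal Acceptance meets Provable Gains over the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Mentored decoding maximizes the acceptance probability of speculative decoding within an $f$-divergence budget around the target model. Tran-Thien and Nock (2026) solved it for one draft and gave its solutions a boosting guarantee for two models. We strengthen both results.

1. We solve the problem for **any number of drafts with any joint law**. Clamping a single vector gives an optimum for every $f$ and every budget.
2. We extend the boosting guarantee to **any number of models**, remove the cap on the drafter's coefficient, and reduce the margin lost to decoding.
3. We prove that the optimal decoder **beats the target**. If the true next-token law would accept the drafts with probability $\gamma>0$ higher than the target does, on average, then mentored decoding gains $\gamma$ in acceptance and at least $2\gamma^2$ in log-loss. The constant is optimal, and no decoder has a better worst-case gain.

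For $K$ i.i.d. drafts over $n$ tokens, we also give an exactly optimal verifier running in $O(\mathrm{sort}(n)+nK)$ time.

## 1 Introduction

Speculative decoding (SD) lets a fast drafter propose tokens that a large target model verifies in parallel (Leviathan et al., 2023; Chen et al., 2023). Its output follows the target's law exactly, which limits how often drafts are accepted. Mentored decoding (MD) replaces exactness by a divergence budget (Tran-Thien, 2023).

Tran-Thien and Nock (2026), hereafter TN, showed that an optimal mentored distribution is obtained by clamping the drafter between two multiples of the target. They then addressed whether such a distribution can also be a better model, by proving that it obeys a boosting bound. Their results have three limits.

- They cover one drafter and one target. TN pose the extension as an open question.
- Their total variation theorem caps the drafter's weight by a quantity that vanishes as soon as the two models agree on one token.
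- Their bound does not compare the decoder with the target. When the drafter's edge is the smaller of the two, the target alone already satisfies it (Section 4.4).

**Our paper** addresses all three.

**On the MD problem**, we show that any collection of drafts acts as one *effective drafter*, which depends on neither $f$ nor the budget (Theorem 1).

**On boosting**, we keep TN's edges and quality criterion, and construct exactly optimal mentored distributions that carry the full boosting advantage of $T$ models (Theorems 2 and 3). For total variation, the margin lost is of second order in the disagreement between drafter and target, with a sharp constant.

**On beating the target**, we introduce an edge that measures how much better the drafts fit the truth than the target. A positive edge yields simultaneous gains in acceptance and log-loss, even for a drafter with arbitrarily large log-loss (Theorem 4, our main result). The gains add up over a pool of drafters (Theorem 5).

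**On algorithms**, we implement the optimum exactly for i.i.d. drafts (Theorem 6).

**The paper proceeds as follows.** Section 2 reviews earlier work. Sections 3, 4 and 5 treat decoding, boosting and algorithms. Section 6 discusses the hypotheses and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Related Work

In **lossless multi-draft decoding**, Sun et al. (2023) cast verification as optimal transport. Khisti et al. (2025) split it into selecting a draft and running SD, and Hu et al. (2025) expressed its value as a minimum over token sets. Lemma 1 restates what we need from these works. For i.i.d. drafts, Thomas and Pal (2026) approximate the optimal verifier to any accuracy using polymatroids and convex minimization. Theorem 6 is exact, and also covers the lossy problem.

In **lossy decoding**, Yin et al. (2024) found the single-draft trade-off for total variation, which mixtures of drafter and target attain (see also Z. Wang et al., 2026; Zorel et al., 2026). Hao and Mou (2026) impose a divergence budget after seeing the draft. Narasimhan et al. (2025) derive an optimal rule for deferring from drafter to target. T. Wang et al. (2026) find experimentally that capping the drafter's overshoot preserves quality. TN is the closest work, and the only one we know that gives quality guarantees for optimal solutions of MD.

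Several of our **tools** are classical.

- The effective drafter is a lexicographically optimal base (Megiddo, 1974; Fujishige, 1980).
- Clamped likelihood ratios, and minimizers common to all divergences, come from robust testing (Huber, 1965; Huber and Strassen, 1973).
- Theorem 4 rests on the Pythagorean inequality (Csiszár, 1975) and its minimax reading (Topsøe, 1979; Grünwald and Dawid, 2004).
- Theorem 5 follows the view of boosting as entropy projection (Kivinen and Warmuth, 1999; Collins et al., 2002).
- Selecting among i.i.d. drafts amounts to implementing a symmetric reduced-form auction (Border, 1991). This is governed by majorization (Hart and Reny, 2015; Kleiner et al., 2021) and is solvable in polynomial time (Cai et al., 2011). Our sampler uses the transfers of Hardy, Littlewood and Pólya (1934).

## 3 Mentored decoding with many drafts

Let $[n]$ be the vocabulary and $\Delta_n$ the probability simplex. Operations on vectors are coordinate-wise, and $v(\mathbb S)=\sum_{j\in\mathbb S}v_j$. The target outputs $q\in\Delta_n$.

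A *generator* is a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit. Its right derivative is $f'$. For $q,\pi>0$, define

$$D_f(v\|q)=\sum_j q_jf(v_j/q_j),$$

$$B_f(v\|\pi)=D_f(v\|q)-D_f(\pi\|q)-\sum_jf'(\pi_j/q_j)(v_j-\pi_j).$$

Convexity gives $B_f\ge0$. For $f(z)=z\log z$, both are the Kullback–Leibler divergence $\mathrm{KL}$. We write $\mathrm{TV}(u,v)=\|u-v\|_1/2$ and use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### 3.1 One problem, any draft law

The tokens drafted for the current position form a random non-empty set $\mathbb D\subseteq[n]$. They may come from different drafters and need not be independent. Let $F(\mathbb S)=\Pr[\mathbb D\subseteq\mathbb S]$.

**Assumption 1.** Throughout, $q>0$ and every token is drafted with positive probability.

A *verifier* couples $\mathbb D$ with an output token $J$, and accepts when $J\in\mathbb D$. Let $P(v)$ be the largest acceptance probability of a verifier with $J\sim v$.

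**Definition 1.** For a budget $D\ge0$, the $f$-MD problem is

$$\max_{v\in\Delta_n}P(v)\quad\text{subject to}\quad D_f(v\|q)\le D.$$

For one draft with law $p$, we have $P(v)=1-\mathrm{TV}(v,p)$, and this is TN's problem.

A *selector* is a verifier that always accepts. The output laws of selectors form a polytope $\mathcal U\subseteq\Delta_n$.

**Lemma 1.** We have $P(v)=1-\min_{u\in\mathcal U}\mathrm{TV}(v,u)$, so $P$ is concave and 1-Lipschitz for $\mathrm{TV}$. For every $\mathbb S\subseteq[n]$,

$$P(v)\le1-F(\mathbb S)+v(\mathbb S).\tag{1}$$

*Proof.* A selector with law $u$, followed by SD from $u$ to $v$, accepts with probability at least $1-\mathrm{TV}(v,u)$. Conversely, given a verifier, let $J'=J$ if $J\in\mathbb D$ and $J'=\min\mathbb D$ otherwise. This is a selector, and its law $u$ satisfies $\mathrm{TV}(v,u)\le\Pr[J\notin\mathbb D]$. Finally, acceptance requires $\mathbb D\not\subseteq\mathbb S$ or $J\in\mathbb S$, which gives (1). ∎

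### 3.2 The effective drafter

The *effective drafter* $p^*$ is the unique minimizer of $\sum_ju_j^2/q_j$ over $u\in\mathcal U$. For one draft, $p^*=p$.

**Lemma 2.** A vector $u\in\mathcal U$ equals $p^*$ if and only if $u(\mathbb S)=F(\mathbb S)$ for every set $\mathbb S=\{j:u_j/q_j>z\}$, $z\in\mathbb R$. Moreover, $p^*>0$.

Proof in Appendix, Section I.1.

For $a\ge0$ and $0\le b<1$, we call

$$\pi=\max\{(1-b)q,\ \min\{p^*,(1+a)q\}\}\tag{2}$$

a *clamp* if it sums to one. Its *width* is $\kappa=\log\frac{1+a}{1-b}$. The clamps form a continuous path from $q$ to $p^*$ (Section I.2).

### 3.3 General solution

**Theorem 1.** The following hold for every draft law and every generator $f$.

**(I)** Every clamp $\pi$ has $P(\pi)=1-\mathrm{TV}(\pi,p^*)=P(q)+\mathrm{TV}(\pi,q)$. With $\kappa_f=f'(1+a)-f'(1-b)\ge0$, every $v\in\Delta_n$ satisfies

$$D_f(v\|q)\ \ge\ D_f(\pi\|q)+B_f(v\|\pi)+\kappa_f\,\big(P(v)-P(\pi)\big).\tag{3}$$

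**(II)** For every $D\ge0$, the feasible clamp $\pi$ closest to $p^*$ solves $f$-MD.

**(III)** If $0<D<D_f(p^*\|q)$, this clamp has $D_f(\pi\|q)=D$. A distribution $v$ is then optimal if and only if

- $P(v)\ge P(\pi)$,
- $f'(\pi_j/q_j)\in\partial f(v_j/q_j)$ for all $j$, and
- $v$ and $\pi$ give the same mass to each level set of $j\mapsto f'(\pi_j/q_j)$.

In particular, $\pi$ is the only optimum when $f$ is strictly convex.

Proof in Appendix, Section I.2. With one draft, (II) and (III) recover the general solution of TN (Section 3.3). We use (3) in two ways: taking $v$ to be a competing decoder proves optimality, and taking $v$ to be the truth will prove a gain in quality.

## 4 Mentored decoding, boosting and the target

Fix inputs $x_1,\dots,x_m$ with weights $w\in\Delta_m$, $w>0$. In this section, $\mathbb E$ and $\Pr$ refer to $i\sim w$, and a subscript $i$ on a distribution indicates the input $x_i$.

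### 4.1 The boosting scheme

We recall TN's setting. Each input has a set $\emptyset\ne\mathcal Y_i\subsetneq[n]$ of valid next tokens. The *margin* of a distribution $v>0$ is

$$M_i(v)=\frac1{|\mathcal Y_i|}\sum_{j\in\mathcal Y_i}\log v_j-\frac1{n-|\mathcal Y_i|}\sum_{j\notin\mathcal Y_i}\log v_j .$$

This is the logarithm of their ratio of geometric averages. There are $T\ge2$ models $p^{(1)},\dots,p^{(T)}$, with logits scaled to lie in $[-1,1]$ on the sample. Thus $z_{ti}=M_i(p^{(t)}_i)/2\in[-1,1]$. Starting from $w_1=w$, set

$$\mu_t=\sum_iw_{ti}z_{ti},\qquad w_{t+1,i}=w_{ti}\,\frac{1-\mu_tz_{ti}}{1-\mu_t^2},\qquad c_t=\frac14\log\frac{1+\mu_t}{1-\mu_t}.$$

Assume $0<\mu_t<1$, and define

$$C=\sum_tc_t,\qquad A=\sum_t\mu_t^2,\qquad\theta=\frac{2A}{3\sum_t\mu_t},\qquad\tilde\pi\propto\prod_t\big(p^{(t)}\big)^{c_t/C}.$$

Here $A$ is the *boosting advantage*. Building on Nock and Nielsen (2007), the proof of TN's boosting theorem (Section 4.2) shows that

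$$\Pr[M_i(\tilde\pi_i)\le\theta+\eta]\le e^{\eta C-A/6}\qquad\text{for all }\eta\ge0.\tag{4}$$

We recall their argument in Section I.3.

We take $q=p^{(1)}$ as the target. In Sections 4.2 and 4.3, one token is drafted from

$$p\propto\prod_{t\ge2}\big(p^{(t)}\big)^{c_t/(C-c_1)},$$

which needs no call to the target. Then $\tilde\pi\propto p^\alpha q^{1-\alpha}$, with $\alpha=1-c_1/C$. The case $T=2$ is TN's.

To transfer (4), we use Hilbert's projective distance

$$H(u,v)=\max_j\log\frac{u_j}{v_j}-\min_j\log\frac{u_j}{v_j},\qquad\text{which satisfies}\quad|M_i(u)-M_i(v)|\le H(u,v).\tag{5}$$

Write $s_+=\max_j\log(p_j/q_j)$, $s_-=\max_j\log(q_j/p_j)$ and $S=s_++s_-=H(p,q)$. The scaling of the logits gives $S_i\le4$ on the sample.

### 4.2 The case of total variation

For one draft, the optimal solutions of TV-MD, over all budgets, are the distributions in the box $[\min\{p,q\},\max\{p,q\}]$ (TN, Section 3.2). Such a $\pi$ is optimal for $D=\mathrm{TV}(\pi,q)$ and gains exactly $D$ in acceptance.

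To keep $\tilde\pi$ in the box, TN cap $c_2$ at $\varrho\epsilon c_1$, where

$$\epsilon\le e^{-\max\{s_+,s_-\}},\qquad1+\varrho\le\min_j\max\{p_j/q_j,\ q_j/p_j\}.$$

Their acceptance gain is then at most $\varrho\epsilon$. We leave the coefficients unchanged and project onto the box.

**Lemma 3.** Let $p\ne q$ be positive distributions, $0<\alpha<1$ and $g=p^\alpha q^{1-\alpha}$. Let $\lambda$ be the smallest number for which

$$\pi=\min\{\lambda g,\ \max\{p,q\}\}\tag{6}$$

sums to one. Then $\pi$ lies in the box and minimizes $H(\cdot,g)$ among distributions in the box. Moreover,

$$H(\pi,g)\le\frac{\alpha(1-\alpha)S^2}{8},\qquad\mathrm{TV}(\pi,q)\ge\frac{e^{\alpha s_+}-1}{e^{s_+}-1}\,\mathrm{TV}(p,q).$$

The constant $1/8$ is optimal for every $\alpha$, also as a bound on the margin lost by a TV-optimal rule that does not see the labels.

Proof in Appendix, Section I.4. Whenever the normalized $g$ is in the box, (6) returns it. The construction therefore contains TN's.

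**Theorem 2.** For any $T\ge2$, let $\pi_i$ be given by (6), with $\pi_i=q_i$ if $p_i=q_i$. Then $\pi_i$ solves TV-MD for $D=\mathrm{TV}(\pi_i,q_i)$, and

$$\Pr\Big[M_i(\pi_i)\le\theta-\frac{\alpha(1-\alpha)S_i^2}8\Big]\le e^{-A/6},\qquad\Pr[M_i(\pi_i)\le\theta]\le\sqrt{\frac{1+\mu_1}{1-\mu_1}}\;e^{-A/6}.$$

*Proof.* The first bound follows from Lemma 3, (5), and (4) with $\eta=0$. For the second, $S_i\le4$ bounds the margin lost by $\eta=2(1-\alpha)$. Then $\eta C=2c_1$ in (4). ∎

The second bound keeps the full margin and the full advantage. Its prefactor does not depend on $T$, $\varrho$ or $\epsilon$.

### 4.3 General case

For a clamp, let $\kappa_+=\log(1+a)$ and $\kappa_-=-\log(1-b)$, so that $\kappa=\kappa_++\kappa_-$. Define

$$\eta=\max\{(1-\alpha)\kappa,\ \ \alpha S-\kappa,\ \ \alpha(s_+-\kappa_+),\ \ \alpha(s_--\kappa_-)\}.\tag{7}$$

**Theorem 3.** For any $T\ge2$ and any clamps $\pi_i$,

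$$\Pr[M_i(\pi_i)\le\theta-\eta_i]\le e^{-A/6}.$$

The clamps of width $\kappa_i=\alpha S_i$ have $\eta_i\le\alpha(1-\alpha)S_i$, and satisfy

$$\Pr[M_i(\pi_i)\le\theta]\le\frac{1+\mu_1}{1-\mu_1}\;e^{-A/6}.$$

Proof in Appendix, Section I.5. Clamps of every width exist by Lemma 4 below.

In our notation, TN's general theorem (Section 4.4) is the first bound for $T=2$, with $\eta$ replaced by

$$\eta^{\rm TN}=\max\{\kappa,\ 2\alpha\log(1/\epsilon)-\kappa\}\ \ge\ \alpha\log(1/\epsilon).$$

Each term of (7) is at most $\eta^{\rm TN}$, so Theorem 3 implies theirs. The difference matters for large ensembles, where $\alpha\to1$. There $\eta^{\rm TN}\ge\alpha S/2$ for every width, whereas $\alpha(1-\alpha)S\to0$.

### 4.4 Beating the target: main theorem

For two models, these margin bounds need not separate the decoder from the target. If $\mu_2\le\mu_1$, then $\theta\le2\mu_1/3$. Markov's inequality for $1-z_{1i}$ gives

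$$\Pr[M_i(q_i)\le\theta]\le\frac{1-\mu_1}{1-\mu_1/3}\le e^{-2\mu_1/3}\le e^{-A/6}.$$

We therefore compare the two directly. From now on the draft law is arbitrary again, and the logits need no scaling.

Let $\tau_i\in\Delta_n$ be the true next-token law at $x_i$, for instance the uniform law on $\mathcal Y_i$. The *gain* of outputs $v=(v_i)$ is their reduction in log-loss:

$$G(v)=\mathbb E\big[\mathrm{KL}(\tau_i\|q_i)-\mathrm{KL}(\tau_i\|v_i)\big].$$

Their perplexity is $e^{-G(v)}$ times the target's.

**Definition 2.** The *acceptance edge* of the drafts is $\gamma=\mathbb E[P_i(\tau_i)-P_i(q_i)]$.

For one draft, $\gamma=\mathbb E[\mathrm{TV}(p_i,q_i)-\mathrm{TV}(p_i,\tau_i)]$. A positive edge means that, on average, the drafter is closer to the truth than it is to the target. The drafter need not be the better model.

**Lemma 4.** For each $\kappa\ge0$, exactly one distribution $\pi^\kappa$ is a clamp of width $\kappa$. Moreover, $\mathrm{TV}(\pi^\kappa,\pi^{\kappa'})\le|\kappa-\kappa'|/4$.

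Proof in Appendix, Section I.6.

We use the same width at every input, so the decoder has one parameter and sees no labels. By Theorem 1, each $\pi^\kappa_i$ solves $f$-MD at its own divergence, for TV and for all strictly convex $f$ simultaneously. Its average acceptance gain over optimal lossless decoding is

$$\delta(\kappa)=\mathbb E[P_i(\pi_i^\kappa)-P_i(q_i)].$$

**Theorem 4.** Suppose $\gamma>0$.

**(I)** For every $\kappa\ge0$,

$$G(\pi^\kappa)\ \ge\ \mathbb E\,\mathrm{KL}(\pi_i^\kappa\|q_i)+\kappa\,(\gamma-\delta(\kappa))\ \ge\ \kappa\gamma-\frac{\kappa^2}8.\tag{8}$$

Every width $0<\kappa<8\gamma$ strictly improves both log-loss and acceptance.

**(II)** Some width $\kappa^*$ has $\delta(\kappa^*)=\gamma$. The decoder $\pi^*=\pi^{\kappa^*}$ satisfies

$$G(\pi^*)\ \ge\ D^*:=\mathbb E\,\mathrm{KL}(\pi_i^*\|q_i)\ \ge\ 2\gamma^2.$$

**(III)** For any outputs $v\ne\pi^*$, whatever their acceptance probability, there are true laws with the same edge $\gamma$ for which $G(v)<D^*$.

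**(IV)** The constant $2$ cannot be increased.

*Proof.* (I) Apply (3) with $f(z)=z\log z$ and $v=\tau_i$. Here $\kappa_f=\kappa$, so

$$\mathrm{KL}(\tau_i\|q_i)-\mathrm{KL}(\tau_i\|\pi_i^\kappa)\ge\mathrm{KL}(\pi_i^\kappa\|q_i)+\kappa\big(P_i(\tau_i)-P_i(\pi_i^\kappa)\big).$$

Averaging gives the first inequality of (8). By Theorem 1(I), $\delta(\kappa)=\mathbb E\,\mathrm{TV}(\pi_i^\kappa,q_i)$. Pinsker's and Jensen's inequalities then give

$$\mathbb E\,\mathrm{KL}(\pi_i^\kappa\|q_i)\ge2\delta(\kappa)^2.\tag{9}$$

The second inequality follows from $2\delta^2-\kappa\delta\ge-\kappa^2/8$. A positive gain forces $\pi_i^\kappa\ne q_i$ for some $i$, and hence $\delta(\kappa)>0$.

(II) By Lemmas 1 and 4, $\delta$ is continuous, and $\delta(0)=0$. For large $\kappa$, every $\pi_i^\kappa$ equals $p_i^*$, so $\delta(\kappa)=\mathbb E[1-P_i(q_i)]\ge\gamma$. Thus $\kappa^*$ exists, and (8) and (9) give the claim.

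(III) The laws $\tau_i=\pi_i^*$ have edge $\delta(\kappa^*)=\gamma$. For them, $G(v)=D^*-\mathbb E\,\mathrm{KL}(\pi_i^*\|v_i)<D^*$.

(IV) Take one input and one draft. For $\gamma,\zeta\in(0,1/2)$, let

$$\tau=(\tfrac12,\tfrac12),\qquad q=(\tfrac12-\gamma,\tfrac12+\gamma),\qquad p=(1-\zeta,\zeta).$$

The edge is $\gamma$. No output gains more than $\mathrm{KL}(\tau\|q)=-\frac12\log(1-4\gamma^2)=2\gamma^2+O(\gamma^4)$. ∎

In the last example $\pi^*=\tau$, although the drafter's log-loss tends to infinity as $\zeta\to0$.

As long as $\delta(\kappa)\le\gamma$, (8) says that log-loss falls by at least the whole KL budget spent. At a single input, the same holds for every generator. If a clamp has $P(\pi)\le P(\tau)$, then (3) reads $B_f(\tau\|\pi)\le B_f(\tau\|q)-D_f(\pi\|q)$.

### 4.5 Boosting a pool of drafters

Consider $T$ drafting schemes with acceptance functions $P_{1,i},\dots,P_{T,i}$. They may repeat and may be chosen adaptively. Start from $\pi_{0,i}=q_i$, and set

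$$\gamma_t=\mathbb E[P_{t,i}(\tau_i)-P_{t,i}(\pi_{t-1,i})],$$

$$\pi_{t,i}=\arg\min_{v\in\Delta_n}\Big\{\mathrm{KL}(v\|q_i)-4\sum_{u\le t}\gamma_uP_{u,i}(v)\Big\}.$$

Labels enter only through the scalars $\gamma_t$. Let $\bar P_i=\sum_t\gamma_tP_{t,i}/\sum_t\gamma_t$. This is the acceptance probability when scheme $t$ is used with probability proportional to $\gamma_t$, and the output law must be the same whichever scheme is used.

**Theorem 5.** If all $\gamma_t>0$, then

$$G(\pi_T)\ge2\sum_{t=1}^T\gamma_t^2.$$

Moreover, $\pi_{T,i}$ is the unique maximizer of $\bar P_i(v)$ subject to $\mathrm{KL}(v\|q_i)\le\mathrm{KL}(\pi_{T,i}\|q_i)$.

Proof in Appendix, Section I.7. The boosting factor $\exp(-2\sum_t\gamma_t^2)$ thus multiplies the target's own perplexity. For $T>1$, we claim optimality for KL only.

## 5 Algorithms and related properties

Suppose $K$ drafts are drawn independently from $p>0$. Then $F(\mathbb S)=p(\mathbb S)^K$.

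**Algorithm 1 (effective drafter and selector).**

1. Relabel the tokens so that $p_j/q_j$ is non-increasing. Let $\bar p_j$ and $\bar q_j$ be the prefix sums, for $0\le j\le n$.
2. Compute the least concave majorant $U$ of the points $(\bar q_j,\bar p_j^K)$. Set
$$u_j=U(\bar q_j)-U(\bar q_{j-1}),\qquad y_j=\frac{u_j}{p_j},\qquad z_j=\frac{\bar p_j^K-\bar p_{j-1}^K}{p_j}.$$
3. While $z\ne y$:
   - let $j$ be the least index with $z_j<y_j$, and $k$ the least index with $z_k>y_k$;
   - set $d=\min\{p_j(y_j-z_j),\,p_k(z_k-y_k)\}$ and $\omega=d/(z_k-z_j)$;
   - record $(j,k,\omega)$, add $d/p_j$ to $z_j$, and subtract $d/p_k$ from $z_k$.
4. Give each draft a *rank*, initially its token. Independently for each draft, read the records in reverse order. Record $(j,k,\omega)$ changes rank $j$ to $k$ with probability $\omega/p_j$, and rank $k$ to $j$ with probability $\omega/p_k$.
5. Return $u$ and the token of the first draft of largest rank.

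**Theorem 6.** Algorithm 1 returns $u=p^*$ and a drafted token with law exactly $p^*$. Following it by SD from $p^*$ to any clamp $\pi$ gives a verifier with output law $\pi$ and acceptance probability $P(\pi)$. For a prescribed width or acceptance probability, the total cost is $O(\mathrm{sort}(n)+nK)$ arithmetic operations and random draws.

Proof in Appendix, Section I.8. A prescribed budget $D$ additionally requires a one-dimensional search, as in TN. Taking $\pi=q$ solves the lossless transport problem of Sun et al. (2023) exactly for i.i.d. drafts.

## 6 Discussion

**The exact condition for small widths.** A positive edge is sufficient for improvement, but not necessary. Let $\mathbb A=\{j:p^*_j>q_j\}$ and $\mathbb B=\{j:p_j^*<q_j\}$. For small $\kappa$, the ratio $\pi^\kappa/q$ equals $1+a$ on $\mathbb A$, $1-b$ on $\mathbb B$, and $1$ elsewhere. Also $a\,q(\mathbb A)=b\,q(\mathbb B)$ and $a+b=\kappa+O(\kappa^2)$. Hence $G(\pi^\kappa)=\gamma_0\kappa+O(\kappa^2)$, where

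$$\gamma_0=\mathbb E\,\frac{q_i(\mathbb B_i)\,\tau_i(\mathbb A_i)-q_i(\mathbb A_i)\,\tau_i(\mathbb B_i)}{q_i(\mathbb A_i)+q_i(\mathbb B_i)}$$

and $0/0=0$. Small widths therefore beat the target if $\gamma_0>0$ and lose to it if $\gamma_0<0$. By (8), $\gamma_0\ge\gamma$ whenever $\gamma>0$. Unlike $\gamma$, the quantity $\gamma_0$ is linear in $\tau$, so observed next tokens estimate it without bias.

**Scope.** Like TN's, our results concern acceptance at one position and averages over a fixed distribution of inputs. The quality guarantees hold at the budgets that the constructions induce. Whether a given drafter has a positive edge is an empirical question that we do not address.

## 7 Conclusion

Mentored decoding keeps its clamped form for any number of drafts, and inequality (3) certifies both its acceptance probability and its quality. Given a positive edge, the output with the best worst-case log-loss is itself an optimal mentored distribution. Two questions remain open: a near-linear exact selector for distinct drafters, and the corresponding optimum over whole draft trees.

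## References

- Border, K. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.
- Cai, Y., Daskalakis, C., Weinberg, S. M. (2011). A constructive approach to reduced-form auctions with applications to multi-item mechanism design. arXiv:1112.4572.
- Chen, C., et al. (2023). Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- Collins, M., Schapire, R., Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.
- Grünwald, P., Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32.
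- Hao, Y., Mou, L. (2026). Cactus: accelerating auto-regressive decoding with constrained acceptance speculative sampling. arXiv:2604.04987.
- Hardy, G. H., Littlewood, J. E., Pólya, G. (1934). *Inequalities*. Cambridge University Press.
- Hart, S., Reny, P. (2015). Implementation of reduced form mechanisms: a simple approach and a new characterization. *Econ. Theory Bull.* 3.
- Hu, Z., et al. (2025). Towards optimal multi-draft speculative decoding. *ICLR*.
- Huber, P. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- Huber, P., Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1.
- Khisti, A., et al. (2025). Multi-draft speculative sampling: canonical decomposition and theoretical limits. *ICLR*.
- Kivinen, J., Warmuth, M. (1999). Boosting as entropy projection. *COLT*.
- Kleiner, A., Moldovanu, B., Strack, P. (2021). Extreme points and majorization: economic applications. *Econometrica* 89.
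- Leviathan, Y., Kalman, M., Matias, Y. (2023). Fast inference from transformers via speculative decoding. *ICML*.
- Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Math. Programming* 7.
- Narasimhan, H., et al. (2025). Faster cascades via speculative decoding. *ICLR*.
- Nock, R., Nielsen, F. (2007). A real generalization of discrete AdaBoost. *Artif. Intell.* 171.
- Sun, Z., et al. (2023). SpecTr: fast speculative decoding via optimal transport. *NeurIPS*.
- Thomas, R. K., Pal, A. (2026). Global resolution: optimal multi-draft speculative sampling via convex minimization. *ICLR*; arXiv:2511.15898.
- Topsøe, F. (1979). Information-theoretical optimization techniques. *Kybernetika* 15.
- Tran-Thien, V. (2023). An optimal lossy variant of speculative decoding. Blog post.
- Tran-Thien, V., Nock, R. (2026). Mentored decoding: faster inference meets boosting. arXiv:2609.30474.
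- Wang, T., et al. (2026). Revisiting lossy verification in speculative decoding: mechanisms, trade-offs, and failure modes. arXiv:2607.26627.
- Wang, Z., et al. (2026). DIVERSED: relaxed speculative decoding via dynamic ensemble verification. arXiv:2604.07622.
- Yin, M., Chen, M., Huang, K., Wang, M. (2024). A theoretical perspective for speculative decoding algorithm. *NeurIPS*.
- Zorel, A., Van den Broeck, G., Grover, A., Israel, D. (2026). Speculative diffusion is a tale of two tradeoffs. arXiv:2610.31819.

# Appendix

## I Proofs

### I.1 Proof of Lemma 2

Every $u'\in\mathcal U$ satisfies $u'(\mathbb S)\ge F(\mathbb S)$ for all $\mathbb S$, since a selector outputs a drafted token.

Let $r=p^*/q$ and $\mathbb S=\{r>z\}$, and suppose $p^*(\mathbb S)>F(\mathbb S)$. Take a selector with law $p^*$. There are $j\in\mathbb S$ and $k\notin\mathbb S$ such that the event $\{J=j,\ k\in\mathbb D\}$ has positive probability. Output $k$ instead on a part of this event of small probability $t$. The objective changes by $2t(r_k-r_j)+O(t^2)<0$, a contradiction.

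Conversely, suppose $u\in\mathcal U$ has the stated property, and let $\mathbb S_z=\{u/q>z\}$. For every $u'\in\mathcal U$,

$$\sum_j\frac{u_j}{q_j}(u'_j-u_j)=\int_0^\infty\big(u'(\mathbb S_z)-F(\mathbb S_z)\big)\,dz\ge0.$$

This is the first-order optimality condition, so $u=p^*$.

Finally, $\mathbb S=\{r>0\}$ has $F(\mathbb S)=p^*(\mathbb S)=1$. Assumption 1 forces $\mathbb S=[n]$. ∎

### I.2 Proof of Theorem 1

Let $r=p^*/q$.

**The path of clamps.** The vector (2) sums to one exactly when

$$\sum_j\big(p_j^*-(1+a)q_j\big)_+=\sum_j\big((1-b)q_j-p_j^*\big)_+.$$

The common value is $\xi=\mathrm{TV}(\pi,p^*)$. Each side starts at $\bar\xi=\mathrm{TV}(q,p^*)$, and decreases continuously and strictly until it reaches zero. The right side reaches zero at $b=1-\min_jr_j<1$. So each $\xi\in[0,\bar\xi]$ determines exactly one clamp, which depends continuously on $\xi$.

**Part (I).** Call $\mathbb S=\{r>z\}$ *separating* if it contains $\{r>1+a\}$ and is disjoint from $\{r<1-b\}$. The set $\{r>1\}$ is one example.

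For a separating set, Lemma 2 gives $\pi(\mathbb S)=p^*(\mathbb S)-\xi=F(\mathbb S)-\xi$. Then (1) gives

$$P(v)\le1-\xi+v(\mathbb S)-\pi(\mathbb S).$$

Taking $v=\pi$ yields $P(\pi)\le1-\xi$. Lemma 1 with $u=p^*$ yields the reverse inequality. Since $q$ is also a clamp and $\pi$ lies coordinate-wise between $q$ and $p^*$, we get $P(\pi)-P(q)=\bar\xi-\xi=\mathrm{TV}(\pi,q)$. We have also shown that, for every separating set,

$$v(\mathbb S)-\pi(\mathbb S)\ge P(v)-P(\pi).\tag{10}$$

If $\kappa_f=0$, then $f'(\pi_j/q_j)$ is constant in $j$, and (3) is an equality. Otherwise, let

$$h_j=\frac{f'(\pi_j/q_j)-f'(1-b)}{\kappa_f}\in[0,1].$$

This is a non-decreasing function of $r_j$. It equals $1$ when $r_j>1+a$ and $0$ when $r_j<1-b$. So $\mathbb S_t=\{h>t\}$ is separating for each $t\in[0,1)$. Since $v-\pi$ sums to zero,

$$D_f(v\|q)=D_f(\pi\|q)+B_f(v\|\pi)+\kappa_f\int_0^1\big(v(\mathbb S_t)-\pi(\mathbb S_t)\big)\,dt.\tag{11}$$

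Substituting (10) proves (3).

**Part (II).** The feasible values of $\xi$ form a closed set containing $\bar\xi$. Let $\xi$ be its minimum and $\pi$ the corresponding clamp.

Suppose a feasible $v$ has $P(v)>P(\pi)$. Let $\pi'$ be the clamp with $\xi'=1-P(v)<\xi$. Then $P(\pi')=P(v)$, and (3) gives $D_f(\pi'\|q)\le D_f(v\|q)\le D$. This contradicts the minimality of $\xi$.

**Part (III).** Now $p^*$ is infeasible, so $\xi>0$. Continuity and minimality give $D_f(\pi\|q)=D$. Also $\kappa_f>0$, since otherwise $f$ would be affine on $[1-b,1+a]$ and $D$ would be zero.

A distribution $v$ is optimal exactly when $P(v)\ge P(\pi)$ and $D_f(v\|q)\le D$. Under the first condition, the integrand in (11) is non-negative by (10). The second then holds exactly when $B_f(v\|\pi)=0$ and the integrand, a right-continuous step function, vanishes on $[0,1)$.

The equality $B_f(v\|\pi)=0$ says that each supporting line at $\pi_j/q_j$ also touches $f$ at $v_j/q_j$. This is the subgradient condition. The vanishing of the integrand says that $v$ and $\pi$ give the same mass to each level set of $h$. For strictly convex $f$, $B_f(v\|\pi)=0$ forces $v=\pi$. ∎

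### I.3 Inequality (4), after TN

Convexity in $z$ gives $\sqrt{1-\mu_t^2}\,e^{-2c_tz}\le1-\mu_tz$ on $[-1,1]$, since equality holds at both ends. The weights $w_{T+1}$ sum to one, so $\mathbb E\prod_t(1-\mu_tz_{ti})=\prod_t(1-\mu_t^2)$. As $C\,M_i(\tilde\pi_i)=2\sum_tc_tz_{ti}$, we obtain

$$\mathbb E\,e^{-CM_i(\tilde\pi_i)}\le\prod_t\sqrt{1-\mu_t^2}.$$

By Markov's inequality, it suffices to show that the following is at most $-A/6$:

$$\theta C+\frac12\sum_t\log(1-\mu_t^2)=\sum_{k\ge1}\Big(\frac{\theta}{2(2k-1)}\sum_t\mu_t^{2k-1}-\frac1{2k}\sum_t\mu_t^{2k}\Big).$$

The term $k=1$ equals $-A/6$. Chebyshev's sum inequality with weights $\mu_t$ gives $\theta\sum_t\mu_t^{2k-1}\le\frac23\sum_t\mu_t^{2k}$. The other terms are therefore non-positive. ∎

### I.4 Proof of Lemma 3

**Membership.** The sum of (6) is continuous and non-decreasing in $\lambda$, and eventually exceeds one. So $\lambda$ exists. Since $\sum_jg_j\le1$, we have $\lambda\ge1$. Hence

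$$\min\{p,q\}\le g\le\pi\le\max\{p,q\}.$$

**Minimality.** Let $\beta=\min_j\max\{p_j,q_j\}/g_j\ge1$. Every ratio $\pi_j/g_j$ lies in $[\min\{\lambda,\beta\},\lambda]$. Thus

$$H(\pi,g)\le\max\{0,\log(\lambda/\beta)\}\le\log\lambda.$$

Let $v$ be any distribution in the box, and let $\lambda'=\max_jv_j/g_j$. Then $v\le\min\{\lambda'g,\max\{p,q\}\}$, so $\lambda'\ge\lambda$. Also $\min_jv_j/g_j\le\beta$. Therefore $H(v,g)\ge\max\{0,\log(\lambda/\beta)\}\ge H(\pi,g)$.

**The bound on $\lambda$.** Let $L(z)=l_0+l_1z$ be the chord of $z^\alpha$ over $[e^{-s_-},e^{s_+}]$. Monotonicity gives $l_1\ge0$, and concavity on $[0,\infty)$ gives $l_0\ge0$. Concavity also gives

$$g\ge l_0q+l_1p=L(1)\,v,$$

where $v$ is a convex combination of $p$ and $q$. This $v$ is in the box, so the previous step gives $\lambda\le1/L(1)$.

Let $R$ take the values $e^{-s_-}$ and $e^{s_+}$ with mean one, and let $\psi(t)=\log\mathbb E R^t$. Then $\psi(0)=\psi(1)=0$ and $\psi(\alpha)=\log L(1)$. The derivative $\psi''(t)$ is the variance of $\log R$ under a tilted law, so it is at most $S^2/4$.

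Hence $\psi(t)+t(1-t)S^2/8$ is concave and vanishes at $0$ and $1$. It is therefore non-negative at $\alpha$, which gives

$$\log\lambda\le-\psi(\alpha)\le\alpha(1-\alpha)S^2/8.$$

**Acceptance.** Since $\pi\ge g$,

$$\mathrm{TV}(\pi,q)\ge\sum_{j:p_j>q_j}q_j\big((p_j/q_j)^\alpha-1\big).$$

Bounding $z^\alpha$ below by its chord over $[1,e^{s_+}]$ gives the stated inequality.

**Sharpness.** Let $n\ge3$. Let tokens $1$ and $2$ have ratios $p_j/q_j=e^{s}$ and $e^{-s}$, with $p_1+p_2=q_1+q_2$. Let $p_j=q_j$ for $j\ge3$. Then $S=2s$, and as $s\to0$,

$$\eta_0:=\log\frac{q_1+q_2}{g_1+g_2}=\log\frac{\cosh(s/2)}{\cosh((\alpha-\frac12)s)}=\frac{\alpha(1-\alpha)S^2}8+O(S^4).$$

Every distribution $v$ in the box has $v_j=g_j$ for $j\ge3$. It therefore has $v_k\ge e^{\eta_0}g_k$ for some $k\in\{1,2\}$, so $H(v,g)\ge\eta_0$.

If $k$ is the only invalid token, the margin of $v$ is below that of the normalized $g$ by at least $\eta_0-s/(n-1)$. Let $n\to\infty$ and then $s\to0$. ∎

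### I.5 Proof of Theorem 3

Fix an input. Let $g=p^\alpha q^{1-\alpha}$ and $\ell=\log(p_j/q_j)\in[-s_-,s_+]$. There are three cases.

| Case | $\log(\pi_j/g_j)$ | Range |
|---|---|---|
| $\ell<-\kappa_-$ | $-\kappa_--\alpha\ell$ | $[-(1-\alpha)\kappa_-,\ \alpha s_--\kappa_-]$ |
| $-\kappa_-\le\ell\le\kappa_+$ | $(1-\alpha)\ell$ | $[-(1-\alpha)\kappa_-,\ (1-\alpha)\kappa_+]$ |
| $\ell>\kappa_+$ | $\kappa_+-\alpha\ell$ | $[\kappa_+-\alpha s_+,\ (1-\alpha)\kappa_+]$ |

Consequently,

$$H(\pi,\tilde\pi)\le\max\{(1-\alpha)\kappa_+,\ \alpha s_--\kappa_-\}+\max\{(1-\alpha)\kappa_-,\ \alpha s_+-\kappa_+\}.$$

Expanding the right side gives (7). The first claim follows from (4) and (5).

Now let $\kappa=\alpha S$. The case $S=0$ is trivial, so assume $\kappa<S$. If $\kappa_+\ge s_+$, no coordinate of $p$ is lowered. Then none is raised, so $\kappa_-\ge s_-$, contradicting $\kappa<S$. Thus $\kappa_+<s_+$, and symmetrically $\kappa_-<s_-$.

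The last two terms of (7) are therefore positive, with sum $\alpha(1-\alpha)S$. The first term equals this sum, and the second is zero. Hence $\eta\le\alpha(1-\alpha)S\le4c_1/C$. Apply (4) and (5) with this last value. ∎

### I.6 Proof of Lemma 4

The sum of $\max\{\beta q,\min\{p^*,\beta e^\kappa q\}\}$ is continuous in $\beta$. It is at most one at $\beta=e^{-\kappa}$ and at least one at $\beta=1$. So a clamp of width $\kappa$ exists.

Let $\pi,\pi'$ be clamps of widths $\kappa,\kappa'$. Apply (3) for KL to each, with the other as $v$, and add the two inequalities. With Pinsker's inequality and Lemma 1, this gives

$$4\,\mathrm{TV}(\pi,\pi')^2\le\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)\le(\kappa'-\kappa)\big(P(\pi')-P(\pi)\big)\le|\kappa'-\kappa|\,\mathrm{TV}(\pi,\pi').$$

Both uniqueness and the Lipschitz bound follow. ∎

### I.7 Proof of Theorem 5

Let $\Psi(v)=\mathrm{KL}(v\|q)+\phi(v)$, with $\phi$ convex and Lipschitz on $\Delta_n$. Its minimizer $\pi$ is unique. It is also positive, because $z\log z$ has slope $-\infty$ at zero. Optimality in the direction of $v$, together with convexity of $\phi$, gives

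$$\sum_j(v_j-\pi_j)\log(\pi_j/q_j)+\phi(v)-\phi(\pi)\ge0.$$

Equivalently,

$$\Psi(v)\ge\Psi(\pi)+\mathrm{KL}(v\|\pi).\tag{12}$$

For outputs $v=(v_i)$, define

$$\Phi_t(v)=\mathbb E\Big[\mathrm{KL}(v_i\|q_i)+4\sum_{u\le t}\gamma_u\big(P_{u,i}(\tau_i)-P_{u,i}(v_i)\big)\Big].$$

This is minimized by $\pi_t$, and $\Phi_0(\pi_0)=0$. By Lemma 1, (12) applies at each input.

Let $d_t=\mathbb E[P_{t,i}(\pi_{t,i})-P_{t,i}(\pi_{t-1,i})]$. Lemma 1, Pinsker's inequality and Jensen's inequality give $\mathbb E\,\mathrm{KL}(\pi_{t,i}\|\pi_{t-1,i})\ge2d_t^2$. Therefore

$$\begin{aligned}\Phi_t(\pi_t)&=\Phi_{t-1}(\pi_t)+4\gamma_t(\gamma_t-d_t)\\&\ge\Phi_{t-1}(\pi_{t-1})+2d_t^2+4\gamma_t(\gamma_t-d_t)\\&=\Phi_{t-1}(\pi_{t-1})+2\gamma_t^2+2(\gamma_t-d_t)^2.\end{aligned}$$

Summing gives $\Phi_T(\pi_T)\ge2\sum_t\gamma_t^2$. One more application of (12) gives

$$\mathbb E\,\mathrm{KL}(\tau_i\|q_i)=\Phi_T(\tau)\ge\Phi_T(\pi_T)+\mathbb E\,\mathrm{KL}(\tau_i\|\pi_{T,i}),$$

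which is the bound on $G(\pi_T)$.

Finally, suppose $v$ has no larger divergence from $q_i$ than $\pi_{T,i}$, and no smaller $\bar P_i$. Then $v$ also minimizes the objective defining $\pi_{T,i}$, so $v=\pi_{T,i}$. ∎

### I.8 Proof of Theorem 6

Let $z^0$ be the initial value of $z$. It is non-decreasing, by convexity of $t\mapsto t^K$. The points in Step 2 increase strictly from $(0,0)$ to $(1,1)$, so $u$ is a positive distribution.

**The vector $y$ is non-decreasing.** If $\bar q_j$ is not a vertex of $U$, then $u_j/q_j=u_{j+1}/q_{j+1}$. The ordering in Step 1 gives $y_j\le y_{j+1}$. If $\bar q_j$ is a vertex, then $U(\bar q_j)=\bar p_j^K$. Since $U$ lies above the two neighbouring points,

$$y_j\le z^0_j\le z^0_{j+1}\le y_{j+1}.$$

**Step 3 is well defined.** We maintain the invariant that all prefix sums of $p_l(y_l-z_l)$ are non-negative and that the total is zero. This holds initially because $U$ is a majorant with the same endpoints.

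If $z\ne y$, the invariant shows that $j$ and $k$ exist and that $j<k$. Thus $z_j<y_j\le y_k<z_k$, which gives $0<\omega\le\min\{p_j,p_k\}$.

After the update, all terms before $k$ are still non-negative, and the prefix sums from $k$ on are unchanged. So the invariant persists. Each iteration permanently equates one more coordinate of $z$ and $y$, and $j$ and $k$ only move forward. Step 3 therefore takes $O(n)$ time and creates $N\le n$ records.

**The selected token has law $u$.** Let $W_s$ be the transition matrix of record $s$ in Step 4. It exchanges equal masses, so $p^\top W_s=p^\top$. The $s$-th update in Step 3 is exactly $z\leftarrow W_sz$. Hence $W=W_N\cdots W_1$ satisfies

$$p^\top W=p^\top,\qquad Wz^0=y.$$

A draft with token $j$ receives rank $l$ with probability $W_{jl}$. The ranks are thus i.i.d. with law $p$, and the largest equals $l$ with probability $\bar p_l^K-\bar p_{l-1}^K=p_lz_l^0$.

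Given all the ranks, a draft of rank $l$ has token $j$ with probability $p_jW_{jl}/p_l$. Step 5 uses only the ranks, so it selects token $j$ with probability

$$\sum_lp_lz_l^0\,\frac{p_jW_{jl}}{p_l}=p_jy_j=u_j.$$

In particular, $u\in\mathcal U$.

**Optimality.** The ratios $u_j/q_j$ are the slopes of $U$. Each of their upper level sets $\mathbb S$ is therefore a prefix $[j]$ ending at a vertex or an endpoint of $U$. For such a set, $u(\mathbb S)=\bar p_j^K=F(\mathbb S)$. Lemma 2 gives $u=p^*$.

SD from $p^*$ to a clamp $\pi$ keeps the selected token with probability $1-\mathrm{TV}(\pi,p^*)$. By Theorem 1(I), this equals $P(\pi)$.

**Cost.** The powers and Step 4 take $O(nK)$ operations, and the majorant takes $O(n)$ after sorting. The ratios $p_j^*/q_j$ are already ordered. Linear scans therefore solve the piecewise linear equations of Sections I.2 and I.6, for a prescribed acceptance probability or width. ∎
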